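# Least favourable metric graphs for nonparametric regression

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how much the shape of a network can cost in nonparametric regression under sup-norm loss. The errors are Gaussian and the design approximates a density bounded above and below. The regression function satisfies Neumann–Kirchhoff conditions and an $L^2$ bound on its second derivative. We evaluate the minimax risk and the linear minimax risk with an error $o\{(\log n/n)^{3/8}\}$ that is uniform over all metric graphs. We then find the exact worst-case constant over graphs with at most $n^\alpha$ edges and $n^\beta$ dead ends. It has three regimes, attained asymptotically by circles, flowers and stars. With no restriction on the graph, it is $\{2\coth(\pi/2)\}^{1/2}\approx1.477$ times the constant for an interval with the same minimal design density. The main tool is a sharp interpolation inequality of Taikov type, valid on every metric graph.

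*Some key words:* Exact minimax constant, Landau–Kolmogorov inequality, metric graph, smoothing with roughness penalties

## 1. Introduction

Clemente et al. (2026) have extended roughness penalties to data observed along a network, by penalizing the second derivative of functions that obey Neumann–Kirchhoff conditions at the vertices. On a fixed graph they bound the mean integrated squared error of their regression estimator by $O(n^{-2/3})$. Bolin et al. (2026) have since shown how to compute this estimator without discretization. The estimation problem is well posed however complicated the graph is, but the error analysis involves a Poincaré constant and the number of edges. Since the London application of Clemente et al. has about 96 000 edges and 1601 observations, it is natural to ask what can be guaranteed when the graph varies with $n$.

Related work on graphs concerns rates. Kirichenko & van Zanten (2018) prove lower bounds on discrete graphs with prescribed eigenvalue growth. For total variation penalties, Padilla et al. (2018) show that no graph has a worse rate than a chain, and Bassett & Sharpnack (2019) carry the univariate rate over to density estimation on networks. Comparisons of rates do not decide whether an interval is in fact the hardest domain.

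On an interval, exact constants for sup-norm loss go back to Korostelev (1993) and Donoho (1994), who treat Hölder classes; the latter identifies the constant through optimal recovery. For Sobolev classes, Tsybakov (1998) obtains exact constants for adaptive estimation, and Lepski & Tsybakov (2000) for testing. The underlying extremal problem on the line was solved by Taikov (1968). In a separate literature, symmetrization gives sharp inequalities for first derivatives on metric graphs. Friedlander (2005) shows that stars minimize the Laplacian eigenvalues, and the gain available when level sets have at least two points is used by Adami et al. (2015) and Band & Lévy (2017).

In this paper we find the best guarantee that any estimator can offer over classes of graphs, in the regression model of Clemente et al. with Gaussian errors and sup-norm loss. Section 2 proves a sharp version of Taikov's inequality on graphs. Section 3 gives a formula for the minimax risk that holds uniformly over all graphs, with no condition on degrees, cycles or edge lengths. Section 4 maximizes this formula. The constant for a fixed graph is a one-dimensional quantity and serves only as a benchmark; our subject is the dependence on the graph. The interval is not least favourable: a star needs asymptotically about $2.83$ times as many observations for the same accuracy. Proofs are in the Supplementary Material.

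## 2. Metric graphs and a sharp interpolation inequality

### 2.1. *Metric graphs*

Let $G$ be a compact connected metric graph with finitely many edges, shortest-path distance $d_G$ and total length $L$. Loops and multiple edges are allowed, and $G$ need not have a vertex of degree one. We write $|\cdot|$ for Lebesgue measure and $\#$ for cardinality.

A *bridge* is an edge whose removal disconnects $G$. Removing all bridges leaves a number of components, some of which may be single vertices. A component incident to exactly one bridge is a *dead end*. For a tree, the dead ends are the leaves. A *pendant set* is a component of $G\setminus\{z\}$, where $z$ is an interior point of a bridge.

### 2.2. *Functional spaces on graphs*

Let $V_D$ be a possibly empty set of vertices of degree one. As in Clemente et al. (2026), the space $\mathcal H=H^2_{NK,0}(G)$ consists of the continuous functions that are $H^2$ on each edge, vanish on $V_D$, and have outward derivatives summing to zero at every other vertex. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(G)$. Integration by parts gives

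$$\|f'\|^2\le\|f\|\,\|f''\|\qquad(f\in\mathcal H).\tag{1}$$

### 2.3. *Taikov inequality over graphs*

Set
$$Q(f)=(4/27)^{1/8}\|f\|^{3/4}\|f''\|^{1/4},\qquad \kappa=\coth(\pi/2)\approx1.0903 .$$
Taikov's (1968) inequality states that $\|f\|_\infty\le Q(f)$ for $f\in H^2(\mathbb R)$, and that the constant is sharp. On graphs the following stronger type of statement holds.

**Theorem 1.** *For every $G$, every $f\in\mathcal H$ and every integer $\nu\ge1$,*
$$\big|\{t>0:\ \#f^{-1}(t)\ge\nu\}\big|\le(2\kappa/\nu)^{1/2}Q(f).$$
*For each $\nu$, no smaller constant is valid on all graphs.*

**Corollary 1.** *Let $f\in\mathcal H$, $x\in G$ and $0<\ell\le L$. Then*
$$|f(x)|\le(2\kappa)^{1/2}Q(f)+\ell^{-1/2}\|f\|.$$
*If $x$ lies in no pendant set of length at most $\ell$, then $2\kappa$ may be replaced by $\kappa$.*

The extremal profile is explicit. For $0\le s\le\ell_*=\pi/\sqrt2$, put $\zeta=(\ell_*-s)/\sqrt2$ and

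$$\phi(s)=\frac{\cosh\zeta\,\sin\zeta+\sinh\zeta\,\cos\zeta}{\sqrt2\,\sinh(\pi/2)}.\tag{2}$$

It satisfies $\phi'(0)=\phi(\ell_*)=0$ and, as shown in Section A.1, $\phi(0)=(2\kappa)^{1/2}Q(\phi)$.

*Example 1 (stars and flowers).* Attach $N\ge2$ legs of length $\ell_*$ to one vertex, and let $s$ be the distance from the tip of a leg. Put $f=\phi(s)$ on one leg, $f=-\phi(s)/(N-1)$ on the other legs, and $f=0$ on any remaining edges. Then $f\in\mathcal H$, and its value at the first tip is $\{2\kappa(1-1/N)\}^{1/2}Q(f)$. If the legs are replaced by loops of length $2\ell_*$, with $s$ measured from their midpoints, the value at the first midpoint is $\{\kappa(1-1/N)\}^{1/2}Q(f)$.

The factor 2 is the usual effect of a free end. The factor $\kappa$ is due to branching: the other legs absorb the slope of $f$ at the centre at almost no cost.

## 3. Minimax regression over graphs

### 3.1. *Statistical model*

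Fix $M,\sigma>0$ and $0<k_1\le k_2<\infty$. We observe
$$y_i=f(p_i)+\sigma\xi_i\quad(i=1,\dots,n),\qquad f\in\mathcal F=\{f\in\mathcal H:\|f''\|\le M\},$$
where the $p_i\in G$ are given and the $\xi_i$ are independent standard normal variables. Throughout,
$$h=(\log n/n)^{1/4},\qquad \psi=h^{3/2}=(\log n/n)^{3/8},\qquad r=n^{-1/4}.$$

*Assumption 1.* The function $\rho$ is a probability density on $G$ with $k_1\le\rho\le k_2$.

*Assumption 2.* For every continuous $u$ that is $H^1$ on each edge,
$$\Big|\frac1n\sum_{i=1}^nu(p_i)-\int_Gu\rho\Big|\le r\int_G|u'| .$$

A configuration $(G,V_D,\rho,p_1,\dots,p_n)$ satisfying both assumptions is called *admissible*. Its length satisfies $1/k_2\le L\le1/k_1$.

*Remark 1.* Assumption 2 does not restrict the graph. Let $\gamma:[0,2L]\to G$ be a closed unit-speed walk that traverses every edge twice, and put $p_i=\gamma(t_i)$. The left-hand side is at most $2D\int_G|u'|$, where $D$ is the Kolmogorov distance between the empirical law of the $t_i$ and the law with density $(\rho\circ\gamma)/2$. Quantiles of this law therefore give an admissible design for $n\ge3$. By Massart's (1990) inequality $P(D>t)\le2e^{-2nt^2}$, an independent sample from $\rho$ is admissible with probability at least $1-2e^{-\sqrt n/2}$.

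The minimax risk of a configuration is
$$R_n=\inf_{\tilde f}\sup_{f\in\mathcal F}E_f\|\tilde f-f\|_\infty ,$$
where estimators take values in the bounded functions on $G$. The linear minimax risk $R_n^{\rm lin}$ is defined in the same way, with $\tilde f$ linear in $(y_1,\dots,y_n)$. For deterministic $\lambda$, the linear class contains the estimator of Clemente et al. (2026),

$$\hat f=\arg\min_{u\in\mathcal H}\Big[\frac1n\sum_{i=1}^n\{y_i-u(p_i)\}^2+\lambda\|u''\|^2\Big],\tag{3}$$

and its finite element versions.

### 3.2. *Minimax risk on an arbitrary graph*

With $\|f\|_\rho^2=\int_Gf^2\rho$, define the local modulus
$$\omega(x,\delta)=\sup\{f(x):f\in\mathcal F,\ \|f\|_\rho\le\delta\}.$$
Call a set $A\subset G$ *separated* if its points are at mutual distance at least $r$. For nonempty separated $A$, put $\delta_A=\sigma(2\log\#A/n)^{1/2}$.

**Theorem 2.** *Uniformly over all admissible configurations,*
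$$R_n=\sup_A\min_{x\in A}\frac{\omega(x,\delta_A)}2+o(\psi),\qquad
R_n^{\rm lin}=\sup_A\min_{x\in A}\sup_{t>0}\frac{\omega(x,t\delta_A)}{1+t}+o(\psi),$$
*where $A$ ranges over the nonempty separated subsets of $G$.*

A location thus matters only if its modulus is large and there are polynomially many others like it. The first upper bound is obtained by combining three fits of the form (3) at each point of a net, and the second by convex combinations of such fits.

*Remark 2.* The proof also shows that (3), with $\lambda=\log n/n$, has maximal sup-norm risk $O(\psi)$ uniformly over admissible configurations. Note that $\psi^2=o(n^{-2/3})$.

## 4. Least favourable graphs

For $0\le\beta\le\alpha\le\infty$, let $\mathcal G_n(\alpha,\beta)$ be the set of admissible configurations whose graph has at most $n^\alpha$ edges and at most $n^\beta$ dead ends. An infinite exponent means no restriction. Define
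$$R_n^0=M^{1/4}\Big(\frac{\sigma^2\log n}{24\,k_1n}\Big)^{3/8},$$
$$\Gamma(\alpha,\beta)=\max\Big\{1,\ \ \kappa^{1/2}\min(4\alpha,1)^{3/8},\ \ (2\kappa)^{1/2}\min(4\beta,1)^{3/8}\Big\}.$$

**Theorem 3.** *As $n\to\infty$,*
$$\sup_{\mathcal G_n(\alpha,\beta)}\frac{R_n}{R_n^0}\to\Gamma(\alpha,\beta),\qquad
\sup_{\mathcal G_n(\alpha,\beta)}\frac{R_n^{\rm lin}}{R_n^0}\to\frac{3^{3/4}}2\,\Gamma(\alpha,\beta).$$
*Both limits are unchanged if the graphs are required to be planar with all degrees at most three.*

The three terms of $\Gamma$ come from a circle, a flower and a star, where the petals and legs have lengths of order $h$. We have $\Gamma(\alpha,\beta)=1$ exactly when

$$\alpha\le\tfrac14\kappa^{-4/3}\approx0.2228\qquad\text{and}\qquad\beta\le\tfrac14(2\kappa)^{-4/3}\approx0.0884.\tag{4}$$

Above either threshold the worst-case constant increases. Each exponent ceases to matter once it reaches $1/4$. Below the thresholds, all graphs with a uniform design are equally hard.

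**Corollary 2.** *Consider a sequence of admissible configurations such that either*

*(i) $G$ and $\rho$ are fixed, and $\rho$ is continuous with minimum $k_1$; or*

*(ii) $\rho\equiv k_1$, and the configurations lie in $\mathcal G_n(\alpha,\beta)$ with $(\alpha,\beta)$ satisfying (4).*

*Then $R_n/R_n^0\to1$ and $R_n^{\rm lin}/R_n^0\to3^{3/4}/2$.*

| Class of graphs | All estimators | Linear estimators |
|---|---|---|
| One fixed graph, as in Corollary 2(i) | 1 | 1.140 |
| All graphs without bridges | 1.044 | 1.190 |
| All graphs | 1.477 | 1.683 |

Table 1: Limit of the worst-case minimax risk divided by $R_n^0$.

In particular, no deterministic tuning of (3), even one that varies with location, has a guarantee over all graphs with a constant below the last entry of Table 1. In terms of sample size, the factor $(2\kappa)^{1/2}$ corresponds to $(2\kappa)^{4/3}\approx2.83$.

## 5. Discussion

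For fixed bounds on the design density, the complexity of a network cannot worsen the sup-norm rate. It can worsen the constant, by the amount given in Theorem 3, and most of that amount is due to dead ends.

The results are first-order asymptotics. The remainder terms in the proofs decay slowly, and the least favourable graphs depend on $n$. The optimal estimators use $M$, $\sigma$ and $\rho$. We have not determined the least favourable graphs for integrated squared error or for density estimation.

## References

Adami, R., Serra, E. & Tilli, P. (2015). NLS ground states on graphs. *Calc. Var. Partial Differential Equations* **54**, 743–761.

Band, R. & Lévy, G. (2017). Quantum graphs which optimize the spectral gap. *Ann. Henri Poincaré* **18**, 3269–3323.

Bassett, R. & Sharpnack, J. (2019). Fused density estimation: theory and methods. *J. R. Statist. Soc.* B **81**, 839–860.

Bolin, D., Cordeiro, J., Simas, A. & Wallin, J. (2026). Intrinsic Gaussian fields and exact nonparametric regression on metric graphs. arXiv:2612.00214.

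Clemente, A., Arnone, E., Mateu, J. & Sangalli, L. M. (2026). Nonparametric estimators over metric graphs. *Biometrika*, asag029.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99**, 145–170.

Friedlander, L. (2005). Extremal properties of eigenvalues for a metric graph. *Ann. Inst. Fourier* **55**, 199–211.

Ingster, Yu. I. & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kirichenko, A. & van Zanten, H. (2018). Minimax lower bounds for function estimation on graphs. *Electron. J. Statist.* **12**, 651–666.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38**, 737–743.

Lepski, O. V., Mammen, E. & Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25**, 929–947.

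Lepski, O. V. & Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* **117**, 17–48.

Li, K.-C. (1982). Minimaxity of the method of regularization on stochastic processes. *Ann. Statist.* **10**, 937–942.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

Padilla, O. H. M., Sharpnack, J., Scott, J. G. & Tibshirani, R. J. (2018). The DFS fused lasso: linear-time denoising over general graphs. *J. Mach. Learn. Res.* **18**(176), 1–36.

Taikov, L. V. (1968). Kolmogorov-type inequalities and the best formulas for numerical differentiation. *Math. Notes* **4**, 631–634.

Talenti, G. (1976). Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4) **3**, 697–718.

Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26**, 2420–2469.

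# Supplementary Material

## A. Proofs of Section 2

### A.1. *Proof of Theorem 1*

We integrate $f''$ over superlevel sets, as in Talenti (1976), and use $\phi'''$ as a weight. Differentiating (2) gives
$$\phi'''=\frac{\sinh\zeta\,\sin\zeta}{\sinh(\pi/2)},\qquad\phi''''=-\phi,\qquad\phi'(0)=\phi(\ell_*)=\phi''(\ell_*)=\phi'''(\ell_*)=0 .$$
Put $w=\phi'''$ and $v=-\phi''$, and extend $\phi$, $v$ and $w$ by zero to $[0,\infty)$. Then $0\le w\le1$, $w(0)=1$, $w'=-\phi$ and $v(s)=\int_s^\infty w$. Two integrations by parts give

$$\|\phi\|^2+\|v\|^2=\phi(0)=\kappa/\sqrt2.\tag{A.1}$$

We may assume that $m=\max f>0$. Call a level $t$ *regular* if it is neither a value of $f$ at a vertex nor a critical value on an edge. Since $f$ is $C^1$ on each edge, almost every level is regular, and regular levels have finite preimages. For regular $t>0$ define
$$a(t)=\sum_{f(x)=t}\frac1{|f'(x)|},\qquad F(t)=\sum_{f(x)=t}|f'(x)| .$$
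By the Cauchy–Schwarz inequality, $a(t)F(t)\ge\{\#f^{-1}(t)\}^2$.

Integrate $f''$ over the intervals that make up $\{f>t\}$. This set does not meet $V_D$, so the vertex terms cancel and

$$F(t)=-\int_{\{f>t\}}f''.\tag{A.2}$$

Let $G^+=\{f>0,\ f'\ne0\}$. Fix $b>0$ and put $z(t)=b^{-1}\int_t^ma$. For nonnegative Borel $g$, a change of variables gives $\int_{G^+}g(f)=\int_0^mg(t)a(t)\,dt$. In particular $a$ is integrable, $z$ is absolutely continuous, and

$$\int_{G^+}g\{z(f)\}^2\le b\int_0^\infty g^2.\tag{A.3}$$

Let $\mu$ be the measure to be bounded. The function $1-w(z)+\nu^{-2}w(z)aF$ is nonnegative, and it is at least one at every regular level with $\nu$ or more preimages. Hence
$$\mu\le\int_0^m\{1-w(z)\}\,dt+\nu^{-2}\int_0^mw(z)aF\,dt .$$
For the first integral, integration by parts and (A.3) give
$$\int_0^m\{1-w(z)\}\,dt=\frac1b\int_0^mt\,\phi(z)a\,dt=\frac1b\int_{G^+}f\,\phi\{z(f)\}\le b^{-1/2}\|f\|\,\|\phi\|.$$
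For the second, use (A.2), Fubini's theorem, and the fact that $f''=0$ almost everywhere on $\{f'=0\}$:
$$\int_0^mw(z)aF\,dt=-\int_{G^+}f''(x)\Big\{\int_0^{f(x)}w(z)a\,dt\Big\}dx\le b\int_{G^+}|f''|\,v\{z(f)\}\le b^{3/2}\|f''\|\,\|v\|.$$
By (A.1) and the Cauchy–Schwarz inequality,

$$\mu^2\le\frac\kappa{\sqrt2}\big(b^{-1}\|f\|^2+\nu^{-4}b^3\|f''\|^2\big).\tag{A.4}$$

The infimum of the bracket over $b$ is $4\cdot3^{-3/4}\nu^{-1}\|f\|^{3/2}\|f''\|^{1/2}$. Thus $\mu^2\le(2\kappa/\nu)Q(f)^2$.

For sharpness, take $f=\phi$ on $[0,\ell_*]$, with $V_D=\{\ell_*\}$ and $\nu=1$. Here $\mu=\phi(0)$, and by (A.1) there is equality in (A.4) at $b=1$. Therefore $\phi(0)=(2\kappa)^{1/2}Q(\phi)$. For general $\nu$, place $\phi$ on $\nu$ legs of a star and $-\nu\phi/k$ on $k$ further legs. This function lies in $\mathcal H$ and has $\mu=\phi(0)$ and $Q(f)=(\nu+\nu^2/k)^{1/2}Q(\phi)$. Let $k\to\infty$. ∎

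### A.2. *Proof of Corollary 1*

We may assume that $f(x)>t_0=\ell^{-1/2}\|f\|$. For $t_0<t<f(x)$, the set $\{f>t\}$ contains $x$ and has length less than $\ell\le L$. Since $G$ is connected, the level $t$ is attained. Theorem 1 with $\nu=1$ now bounds $f(x)-t_0$.

Suppose that such a level is regular and is attained at only one point. Removing that point splits $G$ into $\{f>t\}$ and $\{f<t\}$, so $\{f>t\}$ is a pendant set. The second hypothesis excludes this, and Theorem 1 then applies with $\nu=2$. ∎

## B. Proofs of Section 3

### B.1. *Preliminary bounds*

Constants $C$ depend only on $(M,\sigma,k_1,k_2)$, and subscripts indicate further dependence. Statements hold for all sufficiently large $n$. Both this threshold and all $o(\cdot)$ terms may depend on the auxiliary parameters that have been fixed, but they are uniform over admissible configurations, points of $G$ and $f\in\mathcal F$. Note that $h/r=(\log n)^{1/4}\to\infty$.

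To treat both risks together, let $\mathcal T=\{1\}$ for $R_n$ and $\mathcal T=(0,\infty)$ for $R_n^{\rm lin}$. Put
$$\Omega(x,\delta)=\sup_{t\in\mathcal T}\frac{\omega(x,t\delta)}{1+t},\qquad W=\sup_A\min_{x\in A}\Omega(x,\delta_A).$$
The function $\omega(x,\cdot)$ is concave, nondecreasing and zero at the origin. Hence $\omega(x,\cdot)$ and $\Omega(x,\cdot)$ are nondecreasing and subadditive. Corollary 1 with $\ell=L$ gives

$$\omega(x,\delta)+\Omega(x,\delta)\le C(\delta^{3/4}+\delta).\tag{B.1}$$

Let $\|u\|_*^2=\|u\|^2+h^4\|u''\|^2$. For $u\in\mathcal H$, (1) gives $\|u'\|\le\|u\|_*/h$, and Corollary 1 gives $\|u\|_\infty^2\le C\|u\|_*^2/h$.

Suppose that a separated set $A$ has at least two points and lies in a connected set $G'\subset G$. Each $x\in A$ is then an endpoint of an arc $I_x\subset G'$ of length $r/2$, and these arcs have disjoint interiors. Also $u(x)^2\le(4/r)\int_{I_x}u^2+r\int_{I_x}u'^2$. Therefore

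$$\#A\le1+2|G'|/r,\qquad\sum_{x\in A}u(x)^2\le Cr^{-1}\|u\|_*^2\quad(u\in\mathcal H).\tag{B.2}$$

Both bounds also hold for singletons, and the first holds with any separation distance in place of $r$. It follows that $\delta_A\le Ch^2$, that $W\le C\psi$, and that

$$\frac{\omega(x,t\delta_A)}{1+t}\le C\psi\min(t^{3/4},t^{-1/4})+Ch^2\qquad(t>0).\tag{B.3}$$

Write $\langle u,v\rangle_n=n^{-1}\sum_iu(p_i)v(p_i)$. Assumption 2, applied to $u^2$, gives

$$\big|\|u\|_n^2-\|u\|_\rho^2\big|\le2(r/h)\|u\|_*^2\qquad(u\in\mathcal H).\tag{B.4}$$

For $\theta>0$ put $\langle u,v\rangle_\theta=\langle u,v\rangle_n+\theta h^4\langle u'',v''\rangle$. For $\theta$ in a fixed compact subset of $(0,\infty)$, (B.4) implies
$$\|u\|_\theta^2\ge\tfrac12\big(k_1\|u\|^2+\theta h^4\|u''\|^2\big).$$
By Corollary 1, evaluation at $x$ is then represented in this inner product by some $K_{\theta,x}\in\mathcal H$ with $\|K_{\theta,x}\|_\theta\le C\theta^{-1/8}h^{-1/2}$.

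Let $\hat f_\theta$ be the estimator (3) with $\lambda=\theta h^4$. Its normal equations give $\hat f_\theta(x)=\langle K_{\theta,x},y\rangle_n$. Write $\hat f_\theta=f-b_\theta+Z_\theta$, where $Z_\theta(x)=\sigma\langle K_{\theta,x},\xi\rangle_n$. The bias satisfies $\langle b_\theta,u\rangle_\theta=\theta h^4\langle f'',u''\rangle$ for all $u\in\mathcal H$. Define
$$B_\theta(x)=\theta h^4M\|K_{\theta,x}''\|,\qquad s_\theta(x)=\|K_{\theta,x}\|_n .$$
Taking $u=K_{\theta,x}$ and $u=b_\theta$, we obtain

$$|b_\theta(x)|\le B_\theta(x)\le C\theta^{3/8}\psi,\qquad s_\theta(x)\le C\theta^{-1/8}h^{-1/2},\qquad\|b_\theta\|_*\le C_\theta h^2.\tag{B.5}$$

The standard deviation of $Z_\theta(x)$ is $\sigma s_\theta(x)/\sqrt n\le C\theta^{-1/8}\psi/(\log n)^{1/2}$. We shall use the standard fact that $N$ centred normal variables with standard deviations at most $s$ have expected maximum modulus at most $s\{2\log(2N)\}^{1/2}$.

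**Lemma 1.** *With $e=\hat f_1-f$, we have $E\sup_{d_G(x,x')\le r}|e(x)-e(x')|=o(\psi)$.*

*Proof.* For $u\in\mathcal H$, we have $|u(x)-u(x')|\le d_G(x,x')^{1/2}\|u\|_*/h$. By (B.5), the bias therefore contributes at most $Chr^{1/2}$. By duality, $Z_1(x)-Z_1(x')$ has standard deviation at most $Cd_G(x,x')^{1/2}/(h\sqrt n)$. By (B.2), $G$ has a $2^{-k}r$-net with at most $C2^k/r$ points. Chaining along these nets bounds the contribution of $Z_1$ by
$$C\sum_{k\ge0}\frac{(2^{-k}r)^{1/2}}{h\sqrt n}(k+\log n)^{1/2}\le Chr^{1/2}=o(\psi).\qquad∎$$

Remark 2 follows from Lemma 1, (B.5) and the maximal inequality on an $r$-net.

### B.2. *Two auxiliary lemmas*

The first lemma is a version, uniform over graphs, of the duality between regularization and optimal recovery (Li, 1982; Donoho, 1994).

**Lemma 2.** *For each $\epsilon\in(0,1)$ there is a finite set $\Theta\subset(0,\infty)$, independent of $n$ and of the configuration, with the following property. For every $x\in G$ and $0<\delta\le h^2/\epsilon$, there are $\theta\in\Theta$ and a nonnegative multiple $g\in\mathcal F$ of $K_{\theta,x}$ such that*
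$$\|g\|_n\le\delta,\qquad g(x)\ge\omega(x,\delta)-\epsilon\psi,\qquad B_\theta(x)+\delta s_\theta(x)\le\omega(x,\delta)+\epsilon\psi .$$

*Proof.* Define $\omega_n$ like $\omega$, with $\|\cdot\|_n$ in place of $\|\cdot\|_\rho$. A function that is feasible for either modulus at $\delta$ has $\|u\|_*\le C_\epsilon h^2$. By (B.4), its two norms differ by at most some $\delta'=o(h^2)$. Hence
$$\omega\{x,(\delta-\delta')_+\}\le\omega_n(x,\delta)\le\omega(x,\delta+\delta'),$$
and subadditivity with (B.1) gives $\omega_n(x,\delta)=\omega(x,\delta)+o(\psi)$.

The reproducing property and the Cauchy–Schwarz inequality give $\omega_n(x,\delta)\le B_\theta(x)+\delta s_\theta(x)$. It therefore suffices to find $\theta$, and $g$ feasible for $\omega_n$, such that the gap $B_\theta(x)+\delta s_\theta(x)-g(x)$ is at most $\epsilon\psi/2$.

If evaluation at $x$ vanishes on $\mathcal H$, take $g=0$. Otherwise write $s=s_\theta(x)$ and $q=\|K_{\theta,x}''\|$, and take $g=cK_{\theta,x}$ with $c=\min(\delta/s,M/q)$. Since $K_{\theta,x}(x)=s^2+\theta h^4q^2$, the gap is
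$$\theta h^4q(M-cq)+s(\delta-cs).$$
Put $D(\theta)=Ms-\delta q$. If $D(\theta)\ge0$, the gap is at most $B_\theta(x)$. If $D(\theta)\le0$, it equals $s|D(\theta)|/q$, which is at most $\min\{\delta s,\ \delta|D(\theta)|/M\}$.

By (B.5), there are $\theta_-<\theta_+$, depending on $\epsilon$, with $B_{\theta_-}(x)\le\epsilon\psi/2$ and $\delta s_{\theta_+}(x)\le\epsilon\psi/2$. Let $\Theta$ be a grid in $[\theta_-,\theta_+]$ containing both endpoints. If $D(\theta_-)\ge0$ or $D(\theta_+)\le0$, that endpoint will do. Otherwise there are adjacent grid points with $D(\theta)<0\le D(\theta')$. The identity
$$\langle K_{\theta,x}-K_{\theta',x},u\rangle_{\theta'}=(\theta'-\theta)h^4\langle K_{\theta,x}'',u''\rangle$$
gives $\|K_{\theta,x}-K_{\theta',x}\|_{\theta'}\le|\theta'-\theta|(\theta\theta')^{-1/2}\|K_{\theta,x}\|_\theta$. Hence
$$|D(\theta)|\le|D(\theta)-D(\theta')|\le C_\epsilon h^{-1/2}|\theta-\theta'|,$$
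where $C_\epsilon$ does not depend on the grid. The gap at $\theta$ is at most $C_\epsilon\psi|\theta-\theta'|$, so a sufficiently fine grid completes the proof. ∎

The second lemma replaces the usual construction of alternatives with disjoint supports. Its last step is the truncated second moment method (Ingster & Suslina, 2003). Let $P_g$ denote the law of the data when the regression function is $g$.

**Lemma 3.** *Fix a finite $\Theta\subset(0,\infty)$ and $\epsilon\in(0,1)$. Let $A$ be separated, with $\#A\ge n^\epsilon$. For each $x\in A$, let $g_x$ be a positive multiple of some $K_{\theta,x}$ with $\theta\in\Theta$, and suppose that*
$$\|g_x''\|\le1/\epsilon,\qquad g_x(x)\ge\epsilon\psi,\qquad\|g_x\|_n\le(1-\epsilon)\delta_A .$$
*Then there is a nonempty $A'\subset A$ such that the average of the $P_{g_x}$ over $A'$ is within $o(1)$ of $P_0$ in total variation.*

*Proof.* Constants may depend on $\Theta$ and $\epsilon$. Choose $A_1\subset A$, of size at least $\#A/\#\Theta$, on which $\theta$ is constant, and write $g_x=c_xK_{\theta,x}$. Since $c_xg_x(x)=\|g_x\|_\theta^2\le Ch^4$, we have $c_x\le Ch^{5/2}$.

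Fix $x'\in A_1$, and let $u\in\mathcal H$ solve $\langle u,\cdot\rangle_\theta=\langle g_{x'},\cdot\rangle_n$. Then $\|u\|_\theta\le\|g_{x'}\|_n\le Ch^2$ and $\langle g_x,g_{x'}\rangle_n=c_xu(x)$. By (B.2),
$$\sum_{x\in A_1}\big(n\langle g_x,g_{x'}\rangle_n\big)^2\le Cn^2h^9/r=C(\log n)^{9/4}.$$
So at most $C(\log n)^{11/4}$ points $x$ have $n|\langle g_x,g_{x'}\rangle_n|>(\log n)^{-1/4}$. Greedy selection gives $A'\subset A_1$, of size $N\ge\#A/(\log n)^3$, in which $n|\langle g_x,g_{x'}\rangle_n|\le(\log n)^{-1/4}$ for all $x\ne x'$. Since $\log N\sim\log\#A$,
$$\mu_x^2:=n\|g_x\|_n^2/\sigma^2\le2(1-\epsilon)\log N .$$

Let $\Lambda_x=dP_{g_x}/dP_0$ and $\tilde\Lambda_x=\Lambda_x1(\Lambda_x\le N^{1-\epsilon/2})$. Under $P_{g_x}$, the variable $\log\Lambda_x$ has mean $\mu_x^2/2$ and variance $\mu_x^2$. Chebyshev's inequality therefore gives $E_0\tilde\Lambda_x=1-o(1)$. Also $E_0\tilde\Lambda_x^2\le N^{1-\epsilon/2}$ and, for $x\ne x'$,
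$$E_0\tilde\Lambda_x\tilde\Lambda_{x'}\le\exp\big(n\langle g_x,g_{x'}\rangle_n/\sigma^2\big)=1+o(1).$$
The average of the $\tilde\Lambda_x$ over $A'$ thus tends to one in $L^2(P_0)$. It differs from the average of the $\Lambda_x$ by $o(1)$ in $L^1(P_0)$. ∎

### B.3. *Proof of Theorem 2: lower bounds*

Fix $\eta\in(0,1)$. We show that the risk is at least $W-C\eta\psi-o(\psi)$, so we may assume that $W>4\eta\psi$. Choose $A$ with $\min_{x\in A}\Omega(x,\delta_A)\ge W-\eta\psi$. By (B.1), $\#A\ge n^c$ for some $c>0$ depending on $\eta$.

By (B.3), only $t$ in a compact subset of $(0,\infty)$, depending on $\eta$, is relevant to $\Omega(x,\delta_A)$. On this set, subadditivity and (B.1) give $|\omega(x,t\delta_A)-\omega(x,t'\delta_A)|\le C|t-t'|^{3/4}\psi$. Hence for each $x\in A$ there is $t_x$, in a fixed finite subset of $\mathcal T$, with
$$\omega(x,t_x\delta_A)\ge(1+t_x)(W-2\eta\psi).$$

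Put $w=W-3\eta\psi>\eta\psi$. Apply Lemma 2 at $t_x\delta_A$, with $\epsilon$ sufficiently small in terms of $\eta$, and multiply the resulting function by $1-\epsilon$. This gives $g_x\in\mathcal F$ with
$$g_x(x)\ge(1+t_x)w,\qquad\|g_x\|_n\le(1-\epsilon)t_x\delta_A .$$
Lemma 3, with a smaller $\epsilon$ if necessary, applies to the functions $g_x/t_x$. Let $A'$ be the set that it provides, and let $\tilde f$ be an estimator with maximal risk $R$.

*Arbitrary estimators.* Here $t_x=1$. With $Y=\min(\|\tilde f\|_\infty,2w)$, we have $R\ge E_0Y$ and $R\ge E_{g_x}(2w-Y)$. Average the second inequality over $A'$ and add the first. This gives $2R\ge2w\{1-o(1)\}$.

*Linear estimators.* We may assume that $R\le w$. Then $E_{g_x}\tilde f(x)\ge g_x(x)-R\ge t_xw$. By linearity, under $P_{g_x/t_x}$ we have $\tilde f(x)\ge w+Z$, where $Z$ is centred normal with the law of $\tilde f(x)$ under $P_0$. Since $E|Z|\le R\le w$, we have $EZ^2\le2w^2$. With $Y=\min(\|\tilde f\|_\infty,\,w+w/\eta)$,
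$$E_{g_x/t_x}Y\ge w+E\min(Z,w/\eta)\ge w-\eta EZ^2/w\ge(1-2\eta)w .$$
Averaging over $A'$ gives $R\ge E_0Y\ge(1-2\eta)w-o(\psi)$.

Since $W\le C\psi$ and $\eta$ is arbitrary, both lower bounds follow. ∎

### B.4. *Proof of Theorem 2: upper bounds*

*Step 1: reduction to a net.* Fix $\eta\in(0,1)$ and put $\delta_j=\sigma h^2\{j/(2J)\}^{1/2}$. By (B.1), the integer $J$ can be chosen so that $\Omega(x,\delta_1)\le\eta\psi$ for all $x$. Let $j(x)$ be the least $j\in\{1,\dots,J\}$ with $\Omega(x,\delta_j)>W$, or $J+1$ if there is none, and write $\delta(x)=\delta_{j(x)}$. Since $\delta_j-\delta_{j-1}\le\delta_1$, subadditivity gives

$$\Omega\{x,\delta(x)\}\le W+\eta\psi.\tag{B.6}$$

Let $X_j$ be a maximal separated subset of $\{x:j(x)=j\}$. Then

$$\#X_j\le n^{j/(4J)}.\tag{B.7}$$

For $j\le J$, a larger set would have $\delta_{X_j}\ge\delta_j$, contradicting the definition of $W$. For $j=J+1$, the bound follows from (B.2).

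Put $X=\bigcup_jX_j$. Every $x\in G$ has a nearest point $\bar x\in X$, at distance at most $r$. Given an estimator on $X$, extend it by
$$\tilde f(x)=\tilde f(\bar x)+\hat f_1(x)-\hat f_1(\bar x).$$
This preserves linearity and, by Lemma 1, adds $o(\psi)$ to the risk. It remains to estimate $f$ on $X$.

*Step 2: the bias is large at few points.* Take $\Theta$ from Lemma 2, with $\epsilon\le\eta$ so small that $\delta_{J+1}/\eta\le h^2/\epsilon$. Using (B.5), add to $\Theta$ a small value $\theta_0$ with $B_{\theta_0}\le\eta\psi$, and a large value $\theta_1$ with $E\max_X|Z_{\theta_1}|\le\eta\psi$. The deterministic set
$$X^*=\{x\in X:\max_{\theta\in\Theta}|b_\theta(x)|>\eta\psi\}$$
depends on $f$ and is used only in the analysis. By (B.2) and (B.5), $\#X^*\le C_\eta h^4/(r\psi^2)=C_\eta(\log n)^{1/4}$. With empty maxima equal to zero, define
$$\Delta=\eta\psi+\max_X|Z_{\theta_1}|+\max_{\theta\in\Theta,\,x\in X^*}|Z_\theta(x)|+\max_{\theta\in\Theta,\,x\in X}\{|Z_\theta(x)|-\delta(x)s_\theta(x)\}_+ .$$

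The third term has expectation $o(\psi)$, by the bound on $\#X^*$. For the fourth, use $E(|\xi_1|-z)_+\le e^{-z^2/2}$ with $z=\delta_j\sqrt n/\sigma$, for which $e^{-z^2/2}=n^{-j/(4J)}$. Summing over $X_j$ with (B.7), and then over $j$ and $\theta$, bounds its expectation by $C_\eta\psi/(\log n)^{1/2}$. Thus $E\Delta\le2\eta\psi+o(\psi)$.

For all $\theta\in\Theta$, omitting the argument $x$,

$$|\hat f_\theta-f|\le\delta s_\theta+\Delta,\qquad|\hat f_{\theta_1}-f|\le\Delta\qquad\text{on }X\setminus X^*,\tag{B.8}$$

$$|\hat f_\theta-f|\le B_\theta+\Delta,\qquad|\hat f_{\theta_0}-f|\le\Delta\qquad\text{on }X^*.\tag{B.9}$$

*Step 3: arbitrary estimators.* We compare fits with different amounts of smoothing, in the spirit of Lepski et al. (1997). At $x\in X$, let $\theta$ be given by Lemma 2 for $\delta=\delta(x)$. Put $S=\delta s_\theta$ and $w=(B_\theta+S)/2$, so that $w\le W+2\eta\psi$ by (B.6). Define $\tilde f(x)$ as the point nearest to $\hat f_{\theta_0}(x)$ in the interval
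$$I=\big[\min(\hat f_{\theta_1},\hat f_\theta+S)-w,\ \ \max(\hat f_{\theta_1},\hat f_\theta-S)+w\big].$$

If $x\notin X^*$, then (B.8) gives $I\subset[f-w-\Delta,\,f+w+\Delta]$. If $x\in X^*$, then by (B.9) the right endpoint of $I$ is at least
$$f-B_\theta-\Delta-S+w=f-w-\Delta .$$
Similarly the left endpoint is at most $f+w+\Delta$, while $\hat f_{\theta_0}$ is within $\Delta$ of $f$. In both cases $|\tilde f-f|\le w+\Delta$. The risk is therefore at most $W+4\eta\psi+o(\psi)$.

*Step 4: linear estimators.* At $x\in X$, take $\tilde f=\sum_\theta a_\theta\hat f_\theta$ for a deterministic probability vector $a$ on $\Theta$. By (B.8) and (B.9),
$$|\tilde f-f|\le\max\Big(\sum_\theta a_\theta B_\theta,\ \sum_\theta a_\theta\delta s_\theta\Big)+\Delta .$$
By the minimax theorem for finite games, the least value of this maximum over $a$ is
$$\sup_{t>0}\min_{\theta\in\Theta}\frac{B_\theta+t\delta s_\theta}{1+t}.$$
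For $t\le1/\eta$, Lemma 2 bounds the inner minimum by $\Omega(x,\delta)+\eta\psi$. For $t>1/\eta$, the fraction is at most $\eta(B_\theta+\delta s_\theta/\eta)$, so the value of $\theta$ chosen at $t=1/\eta$ gives the bound $(1+\eta)\{\Omega(x,\delta)+\eta\psi\}$. By (B.6), the risk is at most $W+C\eta\psi+o(\psi)$.

Since $\eta$ is arbitrary, both upper bounds follow. ∎

## C. Proofs of Section 4

### C.1. *Proof of Theorem 3*

By Theorem 2, it suffices to evaluate the supremum of $W$. Put
$$\omega_0(\delta)=(4/27)^{1/8}M^{1/4}(\delta^2/k_1)^{3/8},\qquad c_{\mathcal T}=\max_{t\in\mathcal T}\frac{2t^{3/4}}{1+t}.$$
Then $c_{\mathcal T}=1$ for arbitrary estimators, and $c_{\mathcal T}=3^{3/4}/2$, attained at $t=3$, for linear ones. Direct substitution gives

$$\max_{t\in\mathcal T}\frac{\omega_0(t\delta_A)}{1+t}=c_{\mathcal T}R_n^0\Big(\frac{4\log\#A}{\log n}\Big)^{3/8}.\tag{C.1}$$

*Upper bound.* Let $\ell=h\log n$, and divide the points of $G$ into three types.

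1. Points at distance greater than $\ell$ from every vertex. Put $\gamma(x)=1$.
2. Other points that lie in no pendant set of length at most $\ell$. Put $\gamma(x)=\kappa^{1/2}$.
3. All remaining points. Put $\gamma(x)=(2\kappa)^{1/2}$.

We claim that, for $\delta$ bounded by any fixed multiple of $h^2$,

$$\omega(x,\delta)\le\gamma(x)\,\omega_0(\delta)+o(\psi).\tag{C.2}$$

A feasible $f$ has $Q(f)\le\omega_0(\delta)$, $\|f\|=O(h^2)$ and, by (1), $\|f'\|=O(h)$. For types 2 and 3, (C.2) follows from Corollary 1, because $\ell^{-1/2}h^2=o(\psi)$. For type 1, take a smooth cutoff $0\le\chi\le1$ at scale $\ell$, with $\chi(x)=1$ and support within distance $\ell$ of $x$. Then
$$\|(\chi f)''\|\le M+C\|f'\|/\ell+C\|f\|/\ell^2=M+o(1),$$
and Taikov's inequality on the line, applied to $\chi f$, gives (C.2).

By (B.3), values $t>t_0$ contribute at most $Ct_0^{-1/4}\psi+o(\psi)$ to $\Omega$, and $t_0$ can be taken arbitrarily large. Thus (C.1) and (C.2) give

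$$\Omega(x,\delta_A)\le c_{\mathcal T}R_n^0\,\gamma(x)\Big(\frac{4\log\#A}{\log n}\Big)^{3/8}+o(\psi).\tag{C.3}$$

We now count points. By (B.2), every separated $A$ has $\#A\le Cn^{1/4}$. If $A$ has no point of type 1, it is covered by at most $2n^\alpha$ intervals of length at most $\ell$, so $\#A\le2n^\alpha(1+2\ell/r)$.

Every pendant set contains a dead end, since contracting the components left by the bridges produces a tree. Two pendant sets that intersect are either nested or together cover $G$. As $2\ell<L$, those of length at most $\ell$ that contain a given dead end are nested, and their union is connected and has length at most $\ell$. If $A$ has only points of type 3, (B.2) therefore gives $\#A\le n^\beta(1+2\ell/r)$.

Since $\ell/r=(\log n)^{5/4}$, applying (C.3) at a point of lowest type in $A$ gives
$$W\le\{c_{\mathcal T}\Gamma(\alpha,\beta)+o(1)\}R_n^0 .$$

*Lower bound.* All graphs below have length $1/k_1$, with $\rho\equiv k_1$, $V_D=\emptyset$ and the quantile design of Remark 1. Let $t\in\{1,3\}$ be the maximizer in the definition of $c_{\mathcal T}$.

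Dilating a function by a factor $b$ preserves its values and $Q$, and multiplies $\|f\|/\|f''\|$ by $b^2$. Given a profile and $\delta\asymp h^2$, we can therefore choose $b\asymp h$ and an amplitude so that

$$\|f\|_\rho=t\delta,\qquad\|f''\|=M,\qquad\text{and hence}\quad Q(f)=\omega_0(t\delta).\tag{C.4}$$

On a circle, take a separated set $A$ with $\#A\asymp n^{1/4}$. By density, there are smooth compactly supported profiles with $f(0)/Q(f)$ arbitrarily close to one. Rescale such a profile as in (C.4), with $\delta=\delta_A$, and centre it at each point of $A$ in turn. By (C.1), $\liminf W/R_n^0\ge c_{\mathcal T}$.

If $\beta>0$, fix $0<a<\min(\beta,1/4)$ and put $N=\lceil n^a\rceil$ and $\delta=\sigma(2\log N/n)^{1/2}$. Dilate the star of Example 1 so that (C.4) holds. The ratio $\|f\|/\|f''\|$ in that example does not depend on $N$, so $b\asymp h$ and the legs have total length $o(1)$. Add a long loop at the centre to bring the length to $1/k_1$. The resulting configuration lies in $\mathcal G_n(\alpha,\beta)$.

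The set $A$ of tips is separated, because $h/r\to\infty$, and $\delta_A=\delta$. At every tip,
$$\omega(x,t\delta_A)\ge\{2\kappa(1-1/N)\}^{1/2}\omega_0(t\delta_A).$$
By (C.1), $\liminf W/R_n^0\ge c_{\mathcal T}(2\kappa)^{1/2}(4a)^{3/8}$. Now let $a$ increase to $\min(\beta,1/4)$.

If $\alpha>0$, repeat this construction with the flower of Example 1, the midpoints of its petals, and $0<a<\min(\alpha,1/4)$. This graph has no dead ends, and it gives the lower bound $c_{\mathcal T}\kappa^{1/2}(4a)^{3/8}$. The three constructions together match the upper bound.

*Degree three.* In the star or the flower, replace the centre by a cycle of length $\eta$, and shorten the long loop by $\eta$. Attach the edge ends at distinct points $z_j$ of the cycle, with the two ends of each loop consecutive. The new graph is planar and has degrees at most three. It has the same number of dead ends and at most three times as many edges, so it remains in the class for large $n$.

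Let $f$ be one of the functions used above, and let $c_j$ be its outward slopes at the old centre. Since $\sum_jc_j=0$, there is a continuous piecewise linear function $u$ on the cycle with $u(z_1)=0$ and slope jump $-c_j$ at each $z_j$. It satisfies $\|u\|_\infty\le\eta\sum_j|c_j|$. Near the $j$th edge end, add to $f$ the constant $u(z_j)$ times a smooth cutoff that equals one near that end and does not depend on $\eta$.

The resulting function is continuous and satisfies the Kirchhoff conditions. For fixed $n$, its two norms and its peak value converge to those of $f$ as $\eta\to0$. Multiplication by a factor tending to one restores the constraints. The lower bounds therefore persist if $\eta=\eta_n$ is small enough. ∎

### C.2. *Proof of Corollary 2*

The upper bounds follow from Theorem 3. In case (i), this uses the fact that a fixed graph eventually satisfies the restrictions with any $\alpha=\beta>0$.

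For the lower bounds, take points spaced by $r$ along the edges, at distance greater than $\ell=h\log n$ from all vertices. In case (ii) there are at least $L/r-n^\alpha(2\ell/r+1)\asymp n^{1/4}$ of them, because (4) forces $\alpha<1/4$. The argument for the circle then applies without change.

In case (i), keep only the points in a fixed interval on a neighbourhood of which $\rho\le k_1+\eta$. Their number is again of order $n^{1/4}$. The same argument gives the lower bound with $k_1+\eta$ in place of $k_1$, and we let $\eta\to0$. ∎
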